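\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cost}{\mathsf{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}_{i=j}}
\newcommand{\iu}{{\infty,\mathsf{u}}}

\title{\bf The Price of the Metropolis Filter: Tight Cold-Start Exponents for Fixed-Step HMC with Long Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mangoubi and Vishnoi proved that unadjusted leapfrog Hamiltonian Monte Carlo (HMC) samples a well-conditioned target on $\R^d$ with about $\max\{d^{1/4},r^{1/4}\sqrt{L_\infty}\}$ gradient evaluations, where $L_\infty$ is an infinity-norm Lipschitz constant of the Hessian along $r$ directions. They asked for tight bounds for the Metropolis-adjusted chain.

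We answer this question for chains that start at the mode and use a fixed step size and a fixed trajectory time bounded below by a constant, on targets with condition number at most $9$. Under their cold-start assumptions, with $d\le r\le \mathrm{poly}(d)$, the best worst-case cost is
\[
\min\big\{d,\ d^{1/4}\cdot\max\{d^{1/4},r^{1/4}\sqrt{L_\infty}\}\big\}
\]
up to a factor $d^{o(1)}$. In the same setting and sense, it is $d^{3/4}$ if the Hessian is Lipschitz in operator or Frobenius norm, and $d$ with no third-order assumption. The previous lower bound was of order $\sqrt d$.

For arbitrary fixed trajectory times we prove lower bounds of $\tilde\Omega(d^{2/3})$ with an operator-norm Lipschitz Hessian and $\tilde\Omega(d^{3/4})$ without one. In the former class, $\tilde\Omega(\sqrt d)$ evaluations can be needed even from a start within polylogarithmic distance of an exact sample. In all lower bounds the target may depend on the step size and the number of steps.
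\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo \cite{Duane} samples from a density $\pi\propto e^{-U}$ on $\R^d$ by giving a particle a Gaussian momentum and following it for $K$ leapfrog steps of size $\eta$. The integrator does not conserve energy exactly. The unadjusted algorithm (UHMC) tolerates the resulting bias. The Metropolized algorithm (MHMC) removes it by sometimes rejecting a trajectory that has gained energy.

Mangoubi and Vishnoi \cite{MV} observed that the direct analysis of UHMC stalls at $\sqrt d$ gradient evaluations when the Hessian is Lipschitz in the Euclidean sense. They introduced an infinity-norm Lipschitz condition, with a parameter that we write as $\Lambda=L_\infty\sqrt r$. At constant accuracy and condition number, they proved the bound $\tilde O(\max\{d^{1/4},\sqrt\Lambda\})$. It holds from a start near an exact sample and, under a tail condition, from the mode. Their paper ends with the problem of finding tight bounds for MHMC, with polylogarithmic dependence on the accuracy, and names long trajectories as the difficulty.

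From the mode, MHMC needs about $\sqrt d$ evaluations even for a Gaussian, and $\sqrt d$ has become the usual description of its cold-start cost \cite{LST,ZAC}. The general upper bounds are larger. They charge every leapfrog step its worst possible energy error, which looks wasteful because the momentum is random.

\paragraph{Our contributions.}
We show that this accounting is essentially exact for long trajectories. Throughout, the condition number is at most $9$, the parameters $\eta,K$ stay fixed during the run, and hard targets may depend on them.

Suppose the chain starts at the mode and the trajectory time $T=K\eta$ is at least a constant. Under the assumptions of \cite{MV}, with $d\le r\le\mathrm{poly}(d)$, the optimal worst-case cost of MHMC is their bound multiplied by $d^{1/4}$ and capped at $d$, up to $d^{o(1)}$ (Theorems \ref{thm:lower} and \ref{thm:upper}). In the same setting the exponent is $3/4$ for a Lipschitz Hessian and $1$ for a Lipschitz gradient alone. The main contribution is the lower bound. It comes from a potential on which the energy errors add coherently for many more than $\sqrt d$ steps, and are positive for almost every momentum.

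A simpler construction gives lower bounds for every $T$, which we do not claim are tight. From the mode, they are $\tilde\Omega(d^{2/3})$ for an operator-norm Lipschitz Hessian and $\tilde\Omega(d^{3/4})$ for a Lipschitz gradient (Theorem \ref{thm:any}). From a warm start in the sense of \cite{MV}, of polylogarithmic radius, the bound for an operator-norm Lipschitz Hessian is $\tilde\Omega(\sqrt d)$ (Theorem \ref{thm:warm}). So for MHMC the $\sqrt d$ barrier described in \cite{MV} belongs to the algorithm itself.

\paragraph{Related work.}
{\em Lower bounds.}
The closest result is due to Lee, Shen and Tian \cite{LST}. At constant condition number, they show for every $\eta$ and $K$ that $K$ times the relaxation time is $\tilde\Omega(\sqrt d)$ on some Gaussian. From an exponentially warm start they prove $\tilde\Omega(d)$ for the Metropolis-adjusted Langevin algorithm (MALA), which is the case $K=1$, and roughly $d/K$ for $K$ up to about $d^{0.1}$. We know of no earlier bound above $\sqrt d$ that covers all $K$, or that covers constant $T$. Bou-Rabee and Oberd\"orster \cite[Remark 4]{BO} show that a related kinetic chain, started with momentum $\sqrt d\,e_1$, needs step size $O(d^{-3/4})$ to be in their high-acceptance regime. That example does not bound the mixing time.

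Periodic perturbations of a Gaussian were used against MALA in \cite{Chewi,LST,WSC}. Hiding a perturbation between quadrature nodes is classical; see \cite{CLW} for a use in sampling. Step-size resonance of the leapfrog method is well known in molecular dynamics \cite{Schlick}. Our constructions draw on all three ideas.

{\em Upper bounds for Metropolized chains.}
With a Lipschitz Hessian, Chen, Dwivedi, Wainwright and Yu \cite{CDWY} obtain $\tilde O(d^{11/12})$ for MHMC from a Gaussian start, and \cite{BO} obtains $\tilde O(d^{3/4})$ for Metropolized kinetic Langevin from a cold start. Our upper bound adapts the couplings of \cite{MS,BEZ,BO} to the assumptions of \cite{MV}. With a Frobenius-Lipschitz Hessian and a start of bounded density ratio, Chen, Gatmiry and Jiang \cite{CGJ} obtain $\tilde O(d^{1/4})$ for MHMC; see also \cite{Ob}. Our $d^{3/4-o(1)}$ example lies in their class of targets.

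{\em Other samplers.}
Our lower bounds concern one algorithm. Zhang, Altschuler and Chewi \cite{ZAC} reach $\tilde O(d^{1/4})$ for Frobenius-Lipschitz Hessians by running an unadjusted chain before MHMC. A different high-accuracy sampler reaches $\tilde O(d^{1/5})$ \cite{CCLZ}.

\paragraph{Organization of the rest of the paper.}
Sections \ref{sec:alg} and \ref{sec:reg} define the algorithm and the classes of targets. Section \ref{sec:results} states the results, and Section \ref{sec:overview} outlines the proofs. After preliminaries in Section \ref{sec:prelim}, we prove the main lower bound in Sections \ref{sec:construction} and \ref{sec:lower} and the upper bound in Section \ref{sec:upper}. Sections \ref{sec:any} and \ref{sec:warm} treat arbitrary trajectory times and warm starts. Section \ref{sec:conclusion} lists open problems.

\section{The Metropolized Hamiltonian Monte Carlo algorithm}\label{sec:alg}

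We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $H_x$ for the Hessian of $U$ at $x$. Every potential in this paper is $C^2$, is minimized at $0$, and satisfies
\begin{equation}\label{eq:hess}
I\preceq H_x\preceq 9I\qquad\text{for all }x.
\end{equation}
The Hamiltonian is $\mathcal H(q,p)=U(q)+\frac12\|p\|^2$.

\medskip\noindent{\bf MHMC.} Fix $\eta>0$ and $K\in\mathbb N$, and put $T=K\eta$. One iteration from $X_i=x$ costs $K$ gradient evaluations and runs as follows.
\begin{enumerate}
\item Draw $p\sim N(0,I_d)$ and set $(q_0,p_0)=(x,p)$.
\item For $0\le k<K$, set
\[
q_{k+1}=q_k+\eta p_k-\tfrac{\eta^2}{2}\nabla U(q_k),\qquad
p_{k+1}=p_k-\tfrac\eta2\big(\nabla U(q_k)+\nabla U(q_{k+1})\big).
\]
\item Let $\Delta(x,p)=\mathcal H(q_K,p_K)-\mathcal H(x,p)$. Set $X_{i+1}=q_K$ with probability $\min\{1,e^{-\Delta(x,p)}\}$, and $X_{i+1}=x$ otherwise.
\end{enumerate}
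The chain preserves $\pi$. Its acceptance probability at $x$ is $\beta(x)=\E_p\min\{1,e^{-\Delta(x,p)}\}$.

\medskip\noindent{\bf Initialization and accuracy.} We use the conventions of \cite{MV}. A \emph{cold start} is $X_0=0$. An \emph{$(\omega,\hat\delta)$-warm start} is one for which some $Y_0\sim\pi$ satisfies $\PP(\|X_0-Y_0\|<\omega)\ge1-\hat\delta$. No bound on a density ratio is implied. The point $X_i$ is \emph{$(\varepsilon,\delta)$-accurate} if $\PP(\|X_i-Y\|\le\varepsilon)\ge1-\delta$ for some $Y\sim\pi$ independent of $X_0$.

Our lower bounds apply to the easier task of getting away from the start.

\begin{definition}[Escape cost]
Let $D_i=\min\{\|X_i-X_0\|,\|X_i+X_0\|\}$. The escape cost is
\[
\cost=K\cdot\inf\{i:\PP(D_i>\sqrt d/20)>1/4\}.
\]
\end{definition}

For large $d$, a chain that has used fewer than $\cost$ evaluations is not even $(\sqrt d/20,1/2)$-accurate. From a cold start it is also far from $\pi$ in total variation (Lemma \ref{lem:escape}).

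\section{Regularity conditions}\label{sec:reg}

For a list $\mathsf u=(u_1,\dots,u_r)$ of unit vectors, let $\|x\|_\iu=\max_i|u_i^\top x|$. The next two assumptions are those of \cite{MV}, in our normalization.

\begin{assumption}[Infinity-norm Lipschitz Hessian]\label{as:inf}
With $\Lambda=L_\infty\sqrt r$, for all $x,y,v$,
\[
\|(H_y-H_x)v\|\le\Lambda\,\|y-x\|_\iu\,\|v\|_\iu .
\]
\end{assumption}

\begin{assumption}[Tail condition]\label{as:tail}
For every $x$ and every $u\in\mathsf u$, the number $u^\top\nabla U(x)$ lies within $b$ of the interval with endpoints $u^\top x$ and $9u^\top x$.
\end{assumption}

Let $\mathcal F(r,\Lambda)$ be the class of potentials that satisfy both assumptions for one list of length $r$, with $b\le1$. Let $\mathcal E(L_2)$ be the class with $\|H_y-H_x\|\le L_2\|y-x\|$. The value $\infty$ for $\Lambda$ or $L_2$ means that no third-order condition is imposed.

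One family of examples serves both classes, because
\begin{equation}\label{eq:incl}
U\in\mathcal E(\Lambda/d)\text{ and $U$ is even in each coordinate}\ \Longrightarrow\ U\in\mathcal F(r,\Lambda)\text{ for all }r\ge d.
\end{equation}
To see this, let $\mathsf u$ list the coordinate vectors, with repetitions if $r>d$. Assumption \ref{as:inf} follows from $\|v\|\le\sqrt d\,\|v\|_\iu$. Evenness gives $\partial_iU=0$ on $\{x_i=0\}$, so \eqref{eq:hess} gives Assumption \ref{as:tail} with $b=0$.

\section{Theoretical results}\label{sec:results}

Define
\[
Q=Q(d,\Lambda)=\min\Big\{d,\ \max\big\{\sqrt d,\ d^{1/4}\sqrt\Lambda\big\}\Big\}.
\]

\begin{theorem}[Lower bound for long trajectories]\label{thm:lower}
For all $\gamma,T_0>0$ there is $d_0$ such that the following holds. Let $d\ge d_0$, $\Lambda\in(0,\infty]$ and $K\eta\ge T_0$. Then there is a $C^\infty$ potential $U\in\mathcal F(d,\Lambda)\cap\mathcal E(\Lambda/d)$ on which MHMC from a cold start has
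\[
\cost\ge Q\,d^{-\gamma}.
\]
The Hessian of $U$ is $(\Lambda/d)$-Lipschitz even in Frobenius norm.
\end{theorem}

\begin{theorem}[Matching upper bound]\label{thm:upper}
There are absolute constants $C,C'$ such that the following holds. Let $U\in\mathcal F(r,\Lambda)$, or let $U\in\mathcal E(\Lambda/d)$ and put $r=1$. For $\varepsilon,\delta\in(0,1)$, set
\[
\LL=C\log\frac{2dr}{\varepsilon\delta},\qquad T=\frac1{54},\qquad K=\lceil C'Q\LL^4\rceil .
\]
Then MHMC from a cold start is $(\varepsilon,\delta)$-accurate after $O(Q\LL^6)$ gradient evaluations.
\end{theorem}

The value $T=1/54$ is the trajectory time that \cite{MV} prescribe under \eqref{eq:hess}. Fix any $T_0\in(0,1/54]$, and let $d\le r\le\mathrm{poly}(d)$. By the two theorems, the worst-case cost of constant accuracy on $\mathcal F(r,\Lambda)$, minimized over $\eta,K$ with $K\eta\ge T_0$, is $Q\,d^{\pm o(1)}$. The same holds for $\mathcal E(\Lambda/d)$. For $\Lambda\le\sqrt d$, the lower bound is the known Gaussian one.

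\begin{theorem}[Arbitrary trajectory time]\label{thm:any}
There are absolute constants $c,d_0>0$ such that, for all $d\ge d_0$, $\Lambda\in[\sqrt d,\infty]$, $\eta$ and $K$, some $U\in\mathcal F(d,\Lambda)\cap\mathcal E(\Lambda/d)$ has cold-start escape cost
\[
\cost\ge c\,\min\{d^{3/4},(\Lambda d)^{1/3}\}/\log^2d .
\]
\end{theorem}

The table lists the cold-start bounds, ignoring factors $d^{o(1)}$.
\begin{center}
\begin{tabular}{l|c|c}
Targets & $T\ge T_0$ (tight) & any $T$ (lower bound)\\\hline
$\mathcal F(d,\Lambda)$, $\sqrt d\le\Lambda\le d^{3/2}$ & $d^{1/4}\sqrt\Lambda$ & $\min\{d^{3/4},(\Lambda d)^{1/3}\}$\\
Lipschitz Hessian, $\mathcal E(1)$ & $d^{3/4}$ & $d^{2/3}$\\
Lipschitz gradient, $\mathcal E(\infty)$ & $d$ & $d^{3/4}$
\end{tabular}
\end{center}

\begin{theorem}[Warm start]\label{thm:warm}
There are absolute constants $c,d_0>0$ such that, for all $d\ge d_0$, $\log^2d\le\omega\le d^{1/6}$, $\eta$ and $K$, there are $U\in\mathcal E(1)$ and an $(\omega,1/d)$-warm start with
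\[
\cost\ge c\sqrt{\omega d}/\log^2d .
\]
\end{theorem}

These targets satisfy Assumption \ref{as:inf} with $r=d$ and $\Lambda=d$. Thus $\sqrt{\omega d}=r^{1/4}\sqrt{L_\infty\,\omega}$, which is the leading term of the warm-start bound for UHMC in \cite[Theorem 11.2]{MV}.

\section{Technical overview}\label{sec:overview}

This section is informal. The energy error is essentially the error of the trapezoid rule for the work done along the trajectory. One step has length about $\ell=\eta\sqrt d$ and contributes at most about $\min\{\ell^2,L_2\ell^3\}$. When $\Lambda\ge\sqrt d$, the sum over $1/\eta$ steps reaches $1$ at $\eta=1/Q$. For larger steps we want acceptance probability about $1/(\eta Q)$, so that the rejections cancel the saving.

\paragraph{Step 1: Making the errors add.}
Add to a quadratic potential a radial staircase with spacing $\ell$, and let the integrator land only on its flat parts. The particle then climbs without slowing down, and the trajectory is rejected. However, $\|p\|$ has relative fluctuations of order $d^{-1/2}$. The landing points therefore lose track of the stairs after $\sqrt d$ steps. This suffices for Theorems \ref{thm:any} and \ref{thm:warm}, but Theorem \ref{thm:lower} needs up to $d$ steps.

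\paragraph{Step 2: Locking the phase.}
Split the coordinates into boundedly many blocks with different frequencies. On a harmonic trajectory from the origin, the logarithm of the norm of a block is a function of time plus a function of $p$. We find linear combinations of these logarithms that, near prescribed times, either stand still or advance by one per step. They do so for all momenta at once. Only their initial phases $\theta_1,\dots,\theta_J$ are random.

\paragraph{Step 3: Fixing the sign.}
A periodic ripple in the first phase gives an energy error proportional to $1-g(\theta_1)$, for a probability density $g$ on the circle of our choice. This error has mean zero. A narrow spike $g$ makes it positive with high probability, but smoothness limits how narrow the spike can be.

We therefore imitate a gambler who raises the stake after each loss. A second ripple has amplitude $g(\theta_1)$, a third has amplitude $g(\theta_1)g(\theta_2)$, and so on. These amplitudes can be read from the position because the earlier phases now stand still. The total telescopes:
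\[
\sum_{j=1}^J\big(1-g(\theta_j)\big)\prod_{i<j}g(\theta_i)=1-\prod_{j=1}^Jg(\theta_j).
\]
It is close to $1$ unless every phase hits its spike. With spikes of width $w$, that has probability about $w^J$, and the loss in smoothness is $w^{-J-O(1)}$. Taking $w$ to be a small negative power of $d$ makes the two exponents nearly equal.

\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in Sections \ref{sec:construction} and \ref{sec:lower}, where they may depend on $\gamma$ and $T_0$. In all lower bounds, $d$ is sufficiently large.

\subsection{Concentration and escape}

If $Y$ is $1$-strongly log-concave and $f$ is $1$-Lipschitz, then $\PP(f(Y)\ge\E f(Y)+t)\le e^{-t^2/2}$ \cite[Chapter 5]{BGL}. In particular, $p\sim N(0,I_n)$ satisfies $\PP(|\|p\|-\sqrt n|>t)\le Ce^{-ct^2}$.

\begin{lemma}\label{lem:escape}
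If $Ki<\cost$ and $Y\sim\pi$ is independent of $X_0$, then $\PP(\|X_i-Y\|\le\sqrt d/20)\le\frac14+2^{1-d}$. From a cold start, the law of such an $X_i$ is at total variation distance at least $\frac34-2^{-d}$ from $\pi$. Moreover, if $\beta(X_0)\le\beta_0$ almost surely, then $\cost\ge K/(4\beta_0)$.
\end{lemma}
\begin{proof}
By \eqref{eq:hess}, the target density is at most $(9/2\pi)^{d/2}$. A ball of radius $\sqrt d/10$ has volume at most $(2\pi e/100)^{d/2}$, hence target mass at most $2^{-d}$. Applying this to the balls around $\pm X_0$ gives the first two claims. The last follows from $\PP(X_i\ne X_0)\le i\beta_0$.
\end{proof}

\subsection{The energy error}

\begin{lemma}\label{lem:energy}
Let $v_k=q_{k+1}-q_k$ and $\Delta_0=\frac{\eta^2}8(\|\nabla U(q_K)\|^2-\|\nabla U(q_0)\|^2)$. Then
\begin{equation}\label{eq:en1}
\Delta=\Delta_0+\sum_{k=0}^{K-1}\int_0^1(\tfrac12-t)\,v_k^\top(H_{q_k+tv_k}-H_{q_k})v_k\,dt .
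\end{equation}
If $U$ is a quadratic plus a function $V$ with $\nabla V(q_0)=\nabla V(q_K)=0$, then
\begin{equation}\label{eq:en2}
\Delta=\Delta_0+V(q_K)-V(q_0)-\eta\sum_{k=1}^{K-1}p_k^\top\nabla V(q_k).
\end{equation}
\end{lemma}
\begin{proof}
We have $p_k=v_k/\eta+\frac\eta2\nabla U(q_k)$ and $p_{k+1}=v_k/\eta-\frac\eta2\nabla U(q_{k+1})$. Squaring and summing gives
\[
\Delta=\Delta_0+\sum_{k=0}^{K-1}\Big[U(q_{k+1})-U(q_k)-\tfrac12v_k^\top\big(\nabla U(q_k)+\nabla U(q_{k+1})\big)\Big].
\]
Integration by parts and $\int_0^1(\frac12-t)\,dt=0$ give \eqref{eq:en1}. For fixed points $q_k$, the bracket is linear in $U$ and vanishes on quadratics. So we may replace $U$ by $V$ in it, and \eqref{eq:en2} follows from $v_{k-1}+v_k=2\eta p_k$.
\end{proof}

\subsection{Gaussian targets}

Let $U=\frac12\sigma^2\|x\|^2$. Then $q_{k+1}=(2-\eta^2\sigma^2)q_k-q_{k-1}$. If $\eta\sigma<2$ and $\vartheta=2\arcsin(\eta\sigma/2)$, the solution is
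\begin{equation}\label{eq:harm}
q_k=\cos(k\vartheta)\,x+\rho_k\,p,\qquad \rho_k=\eta\,\frac{\sin k\vartheta}{\sin\vartheta}.
\end{equation}
Call $(\eta,K)$ \emph{regular} if $\eta<2/3$ and $T<\pi/3$. For regular parameters and $1\le\sigma\le5/4$, we have $\vartheta\le1.3\eta$, and $\cos t\ge1/5$ on $[0,K\vartheta]$. Since $\rho_k-\rho_{k-1}=\eta\cos((k-\frac12)\vartheta)/\cos(\vartheta/2)$, it follows that
\begin{equation}\label{eq:gaps}
\eta/5\le\rho_k-\rho_{k-1}\le\eta,\qquad 1-\cos k\vartheta\le(k\eta)^2\qquad(1\le k\le K).
\end{equation}

The next lemma records the familiar obstructions of instability, periodicity and diffusive motion; compare \cite{LST}.

\begin{lemma}\label{lem:gauss}
Let $X_0=0$ or $X_0\sim\pi$.
\begin{enumerate}
\item[(a)] If $(\eta,K)$ is not regular, then $\cost\ge e^{cd}$ for some $\sigma\in[1,3]$.
\item[(b)] If $(\eta,K)$ is regular and $\sigma=1$, then $\cost\ge c\min\{1/(K\eta^2),\sqrt d/\eta\}$. In particular, $\cost\ge c/\eta$.
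\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose $\eta<2/3$ and $T\ge\pi/3$. Viewing $\vartheta$ as a function of $\sigma$, we have $K\vartheta(3)\ge\pi$ and, by convexity, $\vartheta(3)\ge3\vartheta(1)$. So $K\vartheta(\sigma)\in\pi\mathbb Z$ for some $\sigma\in[1,3]$. Then $X_i=\pm X_0$ for all $i$.

Suppose $\eta\ge2/3$, and take $\sigma=3$. Write $q_k=a_kx+a_k'p$. Since $|2-9\eta^2|\ge2$, the sequences $|a_k|$ and $|a_k'|$ are nondecreasing. Hence $|a_K|\ge1$ and $|a'_K|\ge2/3$. Fix $x$ with $\|x\|^2\le d$. Except with probability $Ce^{-cd}$, we have $\|p\|^2\ge d/2$ and $|x^\top p|\le\|x\|\|p\|/10$. In that case
\[
\|q_K\|^2\ge0.9\,\big(\|x\|^2+\tfrac49\|p\|^2\big)\ge\|x\|^2+d/10,
\]
so $\Delta=\Delta_0\ge cd$. Thus $\beta(x)\le Ce^{-cd}$. Since $\PP(\|X_0\|^2>d)\le e^{-cd}$, the claim follows.

(b) Put $Z_i=X_i-X_0$. By \eqref{eq:harm} and \eqref{eq:gaps}, whether or not the proposal is accepted,
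\[
\|Z_{i+1}\|^2\le\|Z_i\|^2+2T^2\|Z_i\|\|X_0\|+2T|Z_i^\top p|+2T^4\|X_0\|^2+2T^2\|p\|^2 .
\]
While $\E\|Z_i\|^2\le d$, this expectation grows by at most $C(T^2d+T\sqrt d)$ per iteration. Escape requires it to reach $d/1600$, which takes at least $c\min\{T^{-2},\sqrt d/T\}$ iterations. Multiply by $K$.
\end{proof}

\section{A potential that resonates with the integrator}\label{sec:construction}

We may assume $\gamma,T_0\le1$. Put $\alpha=\gamma/10$ and $\lambda=d^\alpha$. The construction is needed when $(\eta,K)$ is regular, $T\ge T_0$, and
\begin{equation}\label{eq:range}
\lambda^6/Q<\eta<(\log d)/\sqrt d .
\end{equation}
We assume this throughout the section. It implies $Q>\sqrt d$, and therefore
\begin{equation}\label{eq:Q}
1/\eta\le Q\le d,\qquad Q^2\le\Lambda\sqrt d,\qquad \eta\lambda^2\le1 .
\end{equation}
Let $J$ be the largest integer with $\lambda^{J/2+5}\le\eta Q$. Then $2\le J\le2/\alpha$, so any constant that depends on $J$ can be bounded in terms of $\gamma$ and $T_0$. Set
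\[
t_j=\frac{jT_0}{J+1}\quad(1\le j\le J),\qquad n=\lceil1/\alpha\rceil+2 .
\]
Note that $\lambda^{-n}\le\eta\lambda^{-2}$.

\begin{lemma}[Phase locking]\label{lem:lock}
Let $B=Jn$. There are $\nu_1,\dots,\nu_B\in(1.1,1.2)$ and $a_1,\dots,a_J\in\R^B$, depending only on $J,n,T_0$, with the following property. Put
\[
y(t)=(\log\sin\nu_lt)_{l=1}^B,\qquad \Gamma_i(t)=a_i^\top y(t).
\]
Then for all $i,j\le J$, we have $\Gamma_i'(t)=\ind+O(|t-t_j|^n)$ as $t\to t_j$.
\end{lemma}
\begin{proof}
Call $(f^{(s)}(t_j))_{j\le J,\,0\le s<n}\in\R^B$ the jet of $f$. Let $f_\nu(t)=\nu\cot\nu t$, which is the derivative of $\log\sin\nu t$. It suffices to show that the jets of $f_\nu$, for $\nu\in(1.1,1.2)$, span $\R^B$. We can then choose a basis among them and solve for each $a_i$.

Suppose that a linear functional $D$ of the jet vanishes on all these $f_\nu$. Since $0<t_j<1$, the map $\nu\mapsto Df_\nu$ is analytic on $|\nu|<\pi$. So it vanishes identically. In the expansion
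\[
f_\nu(t)=\frac1t-2\sum_{s\ge1}\frac{\zeta(2s)}{\pi^{2s}}\,\nu^{2s}t^{2s-1}
\]
no coefficient is zero, so $D$ vanishes on every odd polynomial. Odd polynomials realize every jet: use Hermite interpolation with odd data at the points $\pm t_j$, and take the odd part. Hence $D=0$.
\end{proof}

\paragraph{The quadratic part.}
Split $x$ into blocks $x^{(1)},\dots,x^{(B)}$ of dimensions $d_l\ge d/(2B)$. Let
\[
U_0(x)=\frac12\sum_l\sigma_l^2\|x^{(l)}\|^2,\qquad \sigma_l=\frac2\eta\sin\frac{\nu_l\eta}2\in[1.05,1.2].
\]
By \eqref{eq:harm}, the leapfrog trajectory of $U_0$ from $(0,p)$ is
\begin{equation}\label{eq:ref}
\bar q_k^{(l)}=\frac{\eta\sin(\nu_lk\eta)}{\sin(\nu_l\eta)}\,p^{(l)},\qquad \bar p_k^{(l)}=\cos(\nu_lk\eta)\,p^{(l)} .
\end{equation}
Define $z(x),\xi\in\R^B$ by
\[
z_l(x)=\log\Big(\frac{\sin(\nu_l\eta)}{\eta}\cdot\frac{\|x^{(l)}\|}{\sqrt{d_l}}\Big),\qquad \xi_l=\log\frac{\|p^{(l)}\|}{\sqrt{d_l}} .
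\]
In these coordinates, time and momentum separate exactly:
\begin{equation}\label{eq:sep}
z(\bar q_k)=y(k\eta)+\xi\qquad(1\le k\le K).
\end{equation}

\paragraph{The perturbation.}
Define the $1$-periodic functions
\[
g(\theta)=\frac{e^{\lambda\cos2\pi\theta}}{\int_0^1e^{\lambda\cos2\pi s}\,ds},\qquad S(\theta)=\int_0^\theta(g(s)-1)\,ds .
\]
Let $\langle\theta\rangle$ be the distance from $\theta$ to $\mathbb Z$. The denominator of $g$ is at least $ce^\lambda/\sqrt\lambda$, and $1-\cos2\pi\theta\ge8\langle\theta\rangle^2$. So for $0\le s\le3$,
\begin{equation}\label{eq:g}
g(\theta)\le C\sqrt\lambda\,e^{-8\lambda\langle\theta\rangle^2},\qquad |g^{(s)}|\le C\lambda^sg,\qquad |S^{(s)}|\le C\lambda^s .
\end{equation}
Fix a smooth $\chi:\R^B\to[0,1]$ that equals $1$ on the unit ball and $0$ outside the ball of radius $2$. Given offsets $\theta^0\in[0,1]^J$, define for $i\le j$
\[
\chi_j(x)=\chi\big(\lambda(z(x)-y(t_j))\big),\qquad
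\phi_{ij}(x)=\theta_i^0+\frac{a_i^\top z(x)-\Gamma_i(t_j)+\ind\,t_j}{\eta}.
\]
Our potential is $U=U_0+V$, where
\begin{equation}\label{eq:V}
V=\eta\lambda(\log d)^2\sum_{j=1}^JA^{j-1}F_j,\qquad F_j=\chi_j\,S(\phi_{jj})\prod_{i<j}g(\phi_{ij}).
\end{equation}
The constant $A\ge1$ and the offsets are chosen in the next section. On the support of $\chi_j$, every block has norm between $c\sqrt d$ and $C\sqrt d$. We set $\chi_j=F_j=0$ wherever some block vanishes. Then $V$ is smooth and vanishes near the origin.

\begin{lemma}\label{lem:smooth}
Fix $A$. For all sufficiently large $d$ and all offsets, $\|\nabla V\|\le\lambda^{-2}\eta\sqrt d$ everywhere, and $U$ has all the regularity properties stated in Theorem \ref{thm:lower}.
\end{lemma}
\begin{proof}
By \eqref{eq:g}, the derivatives of order $s\le3$ of $F_j$ with respect to $z$ are $O(\lambda^{J/2}(\lambda/\eta)^s)$. Write $V(x)=\tilde V(\|x^{(1)}\|,\dots,\|x^{(B)}\|)$. The chain rule and $\lambda^{J/2}\le\eta Q\lambda^{-5}$ give
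\[
\|\nabla^s\tilde V\|\le\mu_s:=CA^J(\log d)^2\,\lambda^{s-4}\,\eta^{2-s}\,Q\,d^{-s/2}\qquad(s=1,2,3).
\]
Since $\eta\sqrt d\le\lambda$, we have $\mu_1\le\mu_2\le\mu_3$. By \eqref{eq:Q},
\[
\mu_1=o(\lambda^{-2}\eta\sqrt d),\qquad \mu_2=o(1),\qquad \mu_3=o(Q^2d^{-3/2}),\qquad Q^2d^{-3/2}\le\Lambda/d .
\]
The first of these proves the gradient bound.

Let $P_l$ be the projection onto block $l$, and let $e_l=P_lx/\|x^{(l)}\|$. Then
\[
\nabla^2V=\sum_{l,l'}\partial_{ll'}\tilde V\;e_le_{l'}^\top+\sum_l\frac{\partial_l\tilde V}{\|x^{(l)}\|}\,(P_l-e_le_l^\top).
\]
This has operator norm $O(\mu_2)$, which proves \eqref{eq:hess}. In any unit direction, the derivative of $e_l$ is $O(d^{-1/2})$. Also $\|P_l\|_F\le\sqrt d$. So the derivative of $\nabla^2V$ in a unit direction has Frobenius norm
\[
O\big(\mu_3+\sqrt d\,(\mu_2d^{-1/2}+\mu_1d^{-1})\big)=O(\mu_3),
\]
which is at most $\Lambda/d$. Finally, $U$ is even in each coordinate. So it is minimized at $0$, and \eqref{eq:incl} applies.
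\end{proof}

\section{The lower bound from a cold start}\label{sec:lower}

For a momentum $p$, define
\[
\theta_i=\theta_i^0+a_i^\top\xi/\eta,\qquad \Pi_j=\prod_{i\le j}g(\theta_i),\qquad\Pi_0=1 .
\]

\begin{lemma}\label{lem:main}
In the setting of Section \ref{sec:construction}, there are constants $A\ge1$ and $c_1>0$ such that the following holds for large $d$. For all offsets and all $p$ with $\|\xi\|\le(\log d)/\sqrt d$,
\[
\Delta(0,p)\ge\tfrac{c_1}2(\log d)^2\,(1-A^J\Pi_J).
\]
\end{lemma}
\begin{proof}
\emph{Comparison with the harmonic trajectory.}
Let $(q_k,p_k)$ be the trajectory for $U$, and let $E_k=\|q_k-\bar q_k\|+\|p_k-\bar p_k\|$. The leapfrog update gives $E_{k+1}\le(1+C\eta)E_k+C\eta\sup\|\nabla V\|$. Since $E_0=0$ and $T<\pi/3$, Lemma \ref{lem:smooth} yields
\begin{equation}\label{eq:close}
E_k\le C\lambda^{-2}\eta\sqrt d\qquad(0\le k\le K).
\end{equation}
Suppose that all blocks of $q_k$, or all blocks of $\bar q_k$, have norm of order $\sqrt d$. Then the same is true of both points, and \eqref{eq:sep} gives
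\begin{equation}\label{eq:zk}
z(q_k)=y(k\eta)+\xi+O(\eta\lambda^{-2}).
\end{equation}
In particular, $\|z(q_k)-y(k\eta)\|\le1/(2\lambda)$.

\emph{The steps that meet $F_j$.}
Let $I_j=\{k\le K:q_k\in\operatorname{supp}\chi_j\}$. If $k\in I_j$, then $\|y(k\eta)-y(t_j)\|\le3/\lambda$. The first coordinate of $y$ has derivative at least $c$ on $(0,\pi/3]$, so $|k\eta-t_j|\le C/\lambda$. In particular, $0,K\notin I_j$. Conversely, if $|k\eta-t_j|\le c/\lambda$ for a small $c$, then $0<k<K$, and \eqref{eq:zk} gives $\chi_j(q_k)=1$. Since $\eta\lambda\to0$, we obtain
\begin{equation}\label{eq:count}
\frac{c_1}{\eta\lambda}\le\sum_{k\in I_j}\chi_j(q_k)\le|I_j|\le\frac{C_1}{\eta\lambda}.
\end{equation}
The constants $c_1,C_1$ depend only on the curve $y$ and the times $t_j$. The value of $A$ affects only how large $d$ must be. We may therefore set $A=4C_1/c_1$.

\emph{The contribution of one step.}
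Let $k\in I_j$ and $i\le j$. By Lemma \ref{lem:lock},
\[
\Gamma_i(k\eta)-\Gamma_i(t_j)=\ind\,(k\eta-t_j)+O(\lambda^{-n}).
\]
Combining this with \eqref{eq:zk} and $\lambda^{-n}\le\eta\lambda^{-2}$ gives
\[
\phi_{ij}(q_k)=\theta_i+\ind\,k+O(\lambda^{-2}).
\]
The function $\log g$ is $1$-periodic and $2\pi\lambda$-Lipschitz. Hence
\begin{equation}\label{eq:val}
g(\phi_{ij}(q_k))=g(\theta_i)\,(1+O(1/\lambda)).
\end{equation}
Next, by \eqref{eq:ref} and \eqref{eq:close},
\[
p_k^\top\nabla z_l(q_k)=\frac{p_k^{(l)\top}q_k^{(l)}}{\|q_k^{(l)}\|^2}
=\frac{\sin(\nu_l\eta)}\eta\cot(\nu_lk\eta)+O(\eta\lambda^{-2})=y_l'(k\eta)+O(\lambda^{-2}).
\]
Using Lemma \ref{lem:lock} again, we get
\begin{equation}\label{eq:rate}
\eta\,p_k^\top\nabla\phi_{ij}(q_k)=\ind+O(\lambda^{-2}),\qquad
\eta\,p_k^\top\nabla\chi_j(q_k)=O(\eta\lambda)=O(1/\lambda).
\end{equation}
Now differentiate $F_j$ in the direction $\eta p_k$. By \eqref{eq:g}, \eqref{eq:val} and \eqref{eq:rate}, each term in which the derivative falls on $\chi_j$ or on a factor $g(\phi_{ij})$ is $O(\Pi_{j-1}/\lambda)$. In the remaining term, $S'=g-1$. Thus
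\[
-\eta\,p_k^\top\nabla F_j(q_k)=\chi_j(q_k)\,(\Pi_{j-1}-\Pi_j)+O\big((\Pi_{j-1}+\Pi_j)/\lambda\big).
\]

\emph{Summation.}
By \eqref{eq:count}, for large $d$,
\[
-\eta\sum_kp_k^\top\nabla F_j(q_k)\ge\frac1{\eta\lambda}\Big(\frac{c_1}2\Pi_{j-1}-2C_1\Pi_j\Big)=\frac{c_1}{2\eta\lambda}(\Pi_{j-1}-A\Pi_j).
\]
The function $V$ vanishes near $q_0$ and $q_K$. Also $\Delta_0\ge0$, because $\nabla U(0)=0$. So \eqref{eq:en2} and \eqref{eq:V} give
\[
\Delta(0,p)\ge\frac{c_1}2(\log d)^2\sum_{j=1}^J\big(A^{j-1}\Pi_{j-1}-A^j\Pi_j\big),
\]
and the sum telescopes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first dispose of three cases using isotropic Gaussians, which have all the required regularity.
\begin{itemize}
\item If $(\eta,K)$ is not regular, apply Lemma \ref{lem:gauss}(a).
\item If $\eta Q\le\lambda^6$, every target has $\cost\ge K\ge T_0Q\lambda^{-6}\ge Qd^{-\gamma}$.
\item If $(\eta,K)$ is regular and $\eta\ge(\log d)/\sqrt d$, take $U=\frac12\|x\|^2$. Then $\Delta(0,p)=\eta^2\rho_K^2\|p\|^2/8$ with $\rho_K\ge T_0/5$. So $\beta(0)\le Ce^{-c\log^2d}$, and $\cost\ge d$.
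\end{itemize}

In the remaining case \eqref{eq:range} holds, and we use the potential of Section \ref{sec:construction}. Let $\mathcal B$ be the event that $\langle\theta_i\rangle\le(\log d)/\sqrt\lambda$ for all $i\le J$. If $\theta^0$ is uniform on $[0,1]^J$, then for almost every fixed $p$ the vector $\theta$ is uniform modulo $1$. By Fubini's theorem, we can fix a deterministic $\theta^0$ with
\[
\PP_p(\mathcal B)\le(2\log d)^J\lambda^{-J/2}.
\]
Outside $\mathcal B$, \eqref{eq:g} gives $A^J\Pi_J\le C\lambda^{J/2}e^{-8\log^2d}\le\frac12$. The condition on $\xi$ in Lemma \ref{lem:main} fails with probability at most $Ce^{-c\log^2d}$. The maximality of $J$ gives $\lambda^{-J/2}\le\lambda^{11/2}/(\eta Q)$. Therefore
\[
\beta(0)\le(2\log d)^J\lambda^{-J/2}+Ce^{-c\log^2d}\le\frac{\lambda^6}{\eta Q}.
\]
Lemma \ref{lem:escape} now gives $\cost\ge K\eta Q/(4\lambda^6)\ge T_0Q/(4\lambda^6)\ge Qd^{-\gamma}$.
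\end{proof}

\section{The matching upper bound}\label{sec:upper}

In this section $T=1/54$. The first lemma is a discrete form of the contraction estimate of \cite{MS}. It also gives the control of single directions that \cite[Section 8]{MV} obtain for the exact flow. We need a pathwise form because of the rejections.

\begin{lemma}\label{lem:rec}
Let $f_k=A_ky_k+e_k$, where $A_k$ is symmetric, $I\preceq A_k\preceq9I$ and $\|e_k\|\le b$. Suppose that $y_1=y_0+\eta v-\frac{\eta^2}2f_0$ and $y_{k+1}=2y_k-y_{k-1}-\eta^2f_k$ for $1\le k<K$. Then
\[
\|y_K\|\le(1-T^2/4)\|y_0\|+\|v\|+b .
\]
Moreover, all $\|y_k\|$ and $\|y_{k+1}-y_k\|/\eta$ are at most $2(\|y_0\|+\|v\|+b)$.
\end{lemma}
\begin{proof}
We have $y_k=y_0+k\eta v-\sum_{l<k}w_{kl}f_l$, where $w_{k0}=k\eta^2/2$ and $w_{kl}=(k-l)\eta^2$ for $l\ge1$. These weights sum to $(k\eta)^2/2$. So $D=\max_k\|y_k-y_0\|$ satisfies $D\le T\|v\|+\frac{T^2}2(9\|y_0\|+9D+b)$, and hence
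\[
D\le2T\|v\|+T^2(9\|y_0\|+b).
\]
Together with $\|y_{k+1}-y_k\|/\eta\le\|v\|+T\max_l\|f_l\|$, this proves the second claim. For the first, $\|I-\sum_lw_{Kl}A_l\|\le1-T^2/2$ gives
\[
\|y_K\|\le(1-T^2/2)\|y_0\|+T\|v\|+\tfrac{T^2}2(9D+b).
\]
Substitute the bound on $D$ and use $81T^2/2\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We treat $\mathcal F(r,\Lambda)$. For $\mathcal E(\Lambda/d)$, delete every condition that involves $\mathsf u$.

\emph{An invariant set.}
Call $p$ \emph{tame} if $\|p\|\le\LL\sqrt d$ and $\|p\|_\iu\le\LL$. Let
\[
\mathsf G=\{x:\|x\|\le8T^{-2}\LL\sqrt d,\ \|x\|_\iu\le8T^{-2}\LL\}.
\]
Lemma \ref{lem:rec} applies to $y_k=q_k$ with $b=0$. By Assumption \ref{as:tail}, it also applies to $y_k=u^\top q_k$ for each $u\in\mathsf u$. So a proposal from $\mathsf G$ with a tame momentum lies in $\mathsf G$, and its steps satisfy
\[
\|v_k\|=O(\eta\LL\sqrt d),\qquad\|v_k\|_\iu=O(\eta\LL).
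\]
The lemma applies to the difference of two trajectories with the same momentum as well, with $v=0$ and $b=0$. So $x\mapsto q_K(x,p)$ contracts distances by the factor $1-T^2/4$.

\emph{The energy error.}
Let $x\in\mathsf G$ and let $p$ be tame. Each summand in \eqref{eq:en1} is at most $9\|v_k\|^2$ in absolute value. It is also at most $\Lambda\|v_k\|\|v_k\|_\iu^2$, or $(\Lambda/d)\|v_k\|^3$ in the Euclidean case. Since $\eta Q\le1$,
\[
|\Delta(x,p)|=O\Big(\LL^3\big(\eta^2d+\min\{\eta d,\eta^2\Lambda\sqrt d\}\big)\Big)=O(\LL^3\eta Q).
\]
Put $n_0=\lceil8\LL/T^2\rceil$. If $C'$ is large, then $|\Delta(x,p)|\le1/(2n_0)$.

For $x,x'\in\mathsf G$, the two trajectories stay within $O(\|x-x'\|)$ of each other in phase space. They lie in a ball on which $\|\nabla\mathcal H\|=O(\LL\sqrt d)$. Hence
\begin{equation}\label{eq:lip}
|\Delta(x,p)-\Delta(x',p)|=O(\LL\sqrt d\,\|x-x'\|).
\end{equation}

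\emph{The coupling.}
Run a second chain from $Y_0\sim\pi$, with the same momenta and the same uniform variables for the acceptance tests. Following \cite{BO}, divide the run into epochs. We use $\lceil\LL\rceil$ epochs of $n_0$ iterations each.

Integration by parts gives $\E\|Y_0\|^2\le\E[Y_0^\top\nabla U(Y_0)]=d$. For $u\in\mathsf u$, it also gives
\[
\E(u^\top Y_0)^2-b\,\E|u^\top Y_0|\le\E[(u^\top Y_0)\,u^\top\nabla U(Y_0)]=1,
\]
so $\E|u^\top Y_0|\le2$. By concentration, $Y_0\in\mathsf G$ and all momenta are tame, except with probability $O(r\LL^2e^{-\LL^2/8})$. In that case both chains stay in $\mathsf G$.

Call an epoch \emph{lucky} if all its uniform variables are at most $e^{-1/(2n_0)}$. The epochs are lucky independently, each with probability $e^{-1/2}$. So some epoch is lucky, except with probability $2^{-\LL}$. During it both chains accept every proposal, and their distance falls to $\operatorname{diam}(\mathsf G)e^{-2\LL}\le e^{-\LL}$.

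After that, the distance can grow only if the chains make different decisions. By \eqref{eq:lip} and a union bound, the probability that this ever happens from two points of $\mathsf G$ within $e^{-\LL}$ of each other, with a tame momentum, is $O(\LL^3\sqrt d\,e^{-\LL})$.

If the constant in $\LL$ is large, the three failure probabilities sum to at most $\delta$, and $e^{-\LL}\le\varepsilon$. The second chain has law $\pi$ at all times. The total cost is $Kn_0\lceil\LL\rceil=O(Q\LL^6)$.
\end{proof}

\section{Bounds for arbitrary trajectory times}\label{sec:any}

By Lemma \ref{lem:gauss}(a), we may assume in this section and the next that $(\eta,K)$ is regular. Fix $\sigma=5/4$. With $\rho_k$ from \eqref{eq:harm}, put $R_k=\rho_k\sqrt d$ and $\ell=\eta\sqrt d$. By \eqref{eq:gaps}, $\ell/5\le R_k-R_{k-1}\le\ell$.

\begin{lemma}[A well with stairs]\label{lem:well}
There is an absolute constant $c_0\in(0,1)$ such that, for $1\le N\le K$, $0<w\le\ell$ and $L_2\in(0,\infty]$, some smooth radial function $W\le0$ has the following properties.
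\begin{enumerate}
\item[(i)] $\|\nabla^2W\|\le1/2$ and $\|\nabla^3W\|\le L_2$.
\item[(ii)] $\min W=W(0)=-c_0N\min\{w^2,L_2w^3\}$.
\item[(iii)] $\nabla W(x)=0$ if $|\|x\|-R_k|\le w/15$ for some $0\le k<N$.
\item[(iv)] $W(x)=0$ if $\|x\|\ge R_{N-1}+2w/15$, and in particular if $\|x\|\ge R_N-\ell/15$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a smooth nonincreasing $\psi$ that equals $1$ on $(-\infty,\frac1{15}]$ and $0$ on $[\frac2{15},\infty)$. Set
\[
W(x)=-a\sum_{k=0}^{N-1}\psi\Big(\frac{\|x\|-R_k}w\Big),\qquad a=c_0\min\{w^2,L_2w^3\}.
\]
The summands vary on disjoint shells, all contained in $\{\|x\|\ge w/15\}$. Hence $\|\nabla^sW\|\le Caw^{-s}$ for $s=2,3$, which gives (i) for small $c_0$. The other properties follow from the formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Let $Q_0=\min\{d^{3/4},(\Lambda d)^{1/3}\}$, so that $Q_0\ge\sqrt d$. Let $N_0=\lfloor\sqrt d/\log^2d\rfloor$. Apply Lemma \ref{lem:well} with $N=\min\{K,N_0\}$, $w=\ell$ and $L_2=\Lambda/d$. By \eqref{eq:incl}, the potential $U=\frac12\sigma^2\|x\|^2+W$ is in the required class.

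Suppose $|\|p\|-\sqrt d|\le\log d$. For $k\le N$, the harmonic node $\rho_kp$ has norm within $\ell/\log d$ of $R_k$. Later nodes lie farther out. So $\nabla W$ vanishes at every harmonic node, and these nodes form the leapfrog trajectory for $U$. By \eqref{eq:en2}, $\Delta(0,p)\ge|W(0)|$. If $|W(0)|\ge\log^2d$, then $\beta(0)\le Ce^{-c\log^2d}$, and we are done.

Otherwise,
\[
N\eta^2d\le C\log^2d\qquad\text{or}\qquad N\eta^3\Lambda\sqrt d\le C\log^2d,
\]
and we use the standard Gaussian and Lemma \ref{lem:gauss}(b) instead.
\begin{itemize}
\item If $N=N_0$, either inequality gives $1/\eta\ge cQ_0/\log^2d$.
\item If $N=K$ and the first inequality holds, then $1/(K\eta^2)$ and $\sqrt d/\eta$ are both at least $cd/\log^2d$.
\item If $N=K$ and the second holds, then $1/\eta\ge c(K/\sqrt d)^{1/3}Q_0/\log d$. This gives $\sqrt d/\eta\ge cQ_0$. Since $K\le\sqrt d\le Q_0$, it also gives
\[
\frac1{K\eta^2}\ge\frac{cQ_0^2}{(Kd)^{1/3}\log^2d}\ge\frac{cQ_0}{\log^2d}.\qedhere
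\]
\end{itemize}
\end{proof}

\section{Bounds from a warm start}\label{sec:warm}

We now place a well near every typical point of the target. The next lemma shows that the wells can still have negligible mass.

\begin{lemma}\label{lem:balls}
Let $Z\sim N(\mu,\rho^2I_d)$ and $R\le\rho\sqrt d/2$. Let $\mathcal N$ be a set of points at mutual distances greater than $4R$. Then $\PP(\operatorname{dist}(Z,\mathcal N)\le R)\le(3/4)^d$.
\end{lemma}
\begin{proof}
Fix $y\in\mathcal N$. By symmetry, $\PP(\|Z-y\|\le R)$ equals a factor independent of $R$ times
\[
\int_{\|v\|\le R}e^{-\|v\|^2/2\rho^2}\cosh\big(v^\top(y-\mu)/\rho^2\big)\,dv .
\]
Dilating $v$ by $2$ shows that $\PP(\|Z-y\|\le2R)\ge2^de^{-3d/8}\,\PP(\|Z-y\|\le R)$. Sum over $y$, using that the larger balls are disjoint and that $e^{3/8}/2<3/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:warm}]
Put $R=\omega/100$. A stationary start is warm, so Lemma \ref{lem:gauss}(b) settles two cases. If $\ell\le\omega^{-1/2}\log^2d$, it gives $\cost\ge c/\eta\ge c\sqrt{\omega d}/\log^2d$. If $K\ell\le R$, it gives $\cost\ge cd/\omega^2\ge c\sqrt{\omega d}$. Assume that neither holds.

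\emph{The target and the start.}
Apply Lemma \ref{lem:well} with $L_2=1$, $w=\min\{\ell,R\}$ and $N=\lfloor R/w\rfloor\le K$. We have $w\ge\omega^{-1/2}\log^2d$, so $N\le\omega^{3/2}$. The well is supported in the ball of radius $R$, and its depth satisfies
\[
R^2\ge|W(0)|\ge\tfrac{c_0}2R\min\{w,w^2\}\ge\log^2d .
\]
Let $\mathcal N$ be a maximal $\omega/2$-separated subset of the sphere of radius $(\sqrt d-\log d)/\sigma$. Define
\[
U(x)=\tfrac12\sigma^2\|x\|^2+\sum_{y\in\mathcal N}W(x-y).
\]
The wells are disjoint and avoid the origin, so $U\in\mathcal E(1)$.

By Lemma \ref{lem:balls}, the total variation distance between $\pi$ and $N(0,\sigma^{-2}I_d)$ is at most $e^{R^2}(3/4)^d\le e^{-cd}$. So with probability at least $1-1/d$, a sample $Y_0\sim\pi$ lies within $2\log d$ of the sphere. Let $X_0$ be a point of $\mathcal N$ nearest to $Y_0$. This is an $(\omega,1/d)$-warm start. By Lemma \ref{lem:escape}, it remains to prove that $\beta(x)\le Ce^{-c\log^2d}$ for every $x\in\mathcal N$.

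\emph{The integrator misses the slopes of its own well.}
Except with probability $Ce^{-c\log^2d}$,
\[
|\|p\|-\sqrt d|\le\log d\qquad\text{and}\qquad|x^\top p|\le\|x\|\log d .
\]
Assume these bounds, and let $q_k$ be the harmonic nodes \eqref{eq:harm}. By \eqref{eq:gaps},
\begin{equation}\label{eq:dist}
\big|\|q_k-x\|-R_k\big|\le k\ell\,(\log d+k\ell)/\sqrt d .
\end{equation}
If $1\le k<N$, then $w=\ell$ and $k\ell\le R$. The right side of \eqref{eq:dist} is then at most $\ell\omega^{5/2}/\sqrt d\le w/15$. If $k\ge N$, projecting onto the orthogonal complement of $x$ gives
\[
\|q_k-x\|\ge\rho_N(\sqrt d-2\log d)\ge R_N-\ell/20 .
\]
So the well at $x$ has zero gradient at every node, and it vanishes at $q_K$.

\emph{The integrator misses the other wells.}
If $R_k\le2R$, then $k\ell\le10R$, and \eqref{eq:dist} gives $\|q_k-x\|\le3R$. So $q_k$ lies in no other well. If $R_k>2R$, apply Lemma \ref{lem:balls} to the unconditioned Gaussian vector $q_k$. It lies in a well with probability at most $(3/4)^d$. Since $K\le2/\eta\le d$, a union bound over these nodes costs at most $d(3/4)^d$.

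\emph{The energy error.}
Outside the exceptional events, the harmonic nodes form the trajectory for $U$, and $\Delta=\Delta_0+|W(0)|$ by \eqref{eq:en2}. We have $\|p\|\ge\sigma\|x\|$ and $\sin^2(K\vartheta)=\rho_K^2\sigma^2(1-\eta^2\sigma^2/4)$. Writing $s=\rho_K\|x\|$, we get
\[
\|q_K\|^2-\|x\|^2\ge\frac{\eta^2\sigma^4}4s^2-2s\log d\ge-\frac{4\log^2d}{\eta^2\sigma^4}.
\]
Hence $\Delta_0\ge-\frac12\log^2d$, and $\Delta\ge\frac12\log^2d$. This proves the bound on $\beta(x)$.
\end{proof}

\section{Conclusions and future directions}\label{sec:conclusion}

At condition number at most $9$, with fixed parameters, long trajectories and a cold start, the quantity $L_\infty\sqrt r$ introduced in \cite{MV} determines the worst-case exponent of MHMC on their class. In this setting the bound obtained by adding worst-case energy errors cannot be improved by any power of $d$, despite the randomness of the momentum.

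Three questions remain open. First, when $T$ may shrink polynomially with $d$, our results place the exponent in $[2/3,3/4]$ for an operator-norm Lipschitz Hessian and in $[3/4,1]$ for a Lipschitz gradient. We do not know whether short trajectories help. Second, we have no upper bound that matches Theorem \ref{thm:warm}. Third, our examples are tuned to the step size and the starting point. They do not cover randomized or adaptive parameters, or a Gaussian start of constant variance around the mode.

\end{document}
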